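# THE COST OF DROPPING ROWS WHEN CUTS COME FROM MOMENT RELAXATIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

Row dropping is examined for 0-1 cutting plane and branch-and-cut algorithms whose linear cuts come from semidefinite or other moment relaxations of the current rows. For each fixed degree of relaxation and all $c,\varepsilon>0$, infeasible systems of size $n$ are constructed together with a polynomial threshold $S\ge n^c$. If no row is dropped, $S^{1+\varepsilon}$ suitably chosen Chvátal–Gomory cuts prove infeasibility. If at most $S$ added rows are held at a time, $2^{n^\gamma}$ steps are needed for some $\gamma>0$, under every dropping rule and even with branching on arbitrary two-term linear disjunctions. Also, a lower bound of the same form is obtained, with no limit on the rows, for branch-and-cut with linear cuts from the Lasserre relaxation of level $n^\gamma$.

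---

Topkis [23], Eaves and Zangwill [4] and Murphy [18] found conditions under which a cutting plane algorithm for a convex program still converges when its nonbinding rows are discarded. Their purpose was to keep the subproblem small at no real loss. In the convex case a cut depends only on the trial point, so a discarded row costs one evaluation to recover. Without convexity, cuts are computed from the rows at hand, and discarding a row discards the work that produced it.

For 0-1 programs termination is not the issue. Gomory's algorithm [8] discards slack cuts, and five inequalities in memory suffice to refute any unsatisfiable set of clauses [5]. The issue is time. One might hope that a strong cut generator, such as a semidefinite relaxation that combines all the rows at once, would make up for the lost rows.

We show that no moment relaxation of fixed degree does so, under any polynomial limit on the number of linear rows (Theorem 3). This holds even if the relaxation contains every inequality of that degree that is valid on the cube. The loss is abrupt: on our examples $S^{1+\varepsilon}$ ordinary cuts suffice, while a limit of $S$ rows forces exponentially many steps. We also show that branch-and-cut with two-term linear disjunctions and Lasserre cuts of level $n^\gamma$ can need exponentially many steps even if it drops nothing (Theorem 4).

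The closest earlier results come from proof complexity. The time–space trade-offs for cutting planes and Lovász–Schrijver proofs in [3, 11, 13] use communication protocols. They apply only when there are fewer rows than variables, which is less than one simplex basis. Beame, Beck and Impagliazzo [1] obtained superpolynomial bounds for superlinear space in resolution, and [2, 10] treat superlinear depth. For unrestricted memory, Gläser and Pfetsch [7] proved a $2^{n^{\Omega(1)}}$ bound for general disjunctions with linear programming bounds. Sheshadri [22] recently proved one for semidefinite Lovász–Schrijver proofs with cutting planes, using lifted parity formulas. Theorem 4 covers both of these proof methods together, and higher levels as well, with a smaller exponent.

Several ingredients are borrowed. The addressing construction is that of Raz and McKenzie [19], and our treatment of spread sets and halfspaces follows [6, 9, 14]. Bisection of a proof appears in [13], and additive shares are used as in [15]. Lemma 7 is the argument of Grigoriev [12] and Schoenebeck [20]. The step that lets us reach moment relaxations is to maintain a product with one factor for each addressed string. At the end this product contains a copy of the underlying system on which moments can be prescribed.

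Consider the system

$$s_i(\xi)\ge 0\quad\text{for } i=1,\dots,M,\qquad \xi\in\{0,1\}^\nu, \tag{1}$$

where the $s_i$ are affine and include the bounds $0\le\xi_j\le1$. We call an affine inequality $s\ge0$ a *row*. The system has *size at most* $n$ if $M,\nu\le n$. Integrality is equivalent to $\sum_j\xi_j(1-\xi_j)\le 0$, so (1) is a nonlinear program with one nonconvex constraint. The task is to prove (1) infeasible. This is also the task of proving optimality, once the objective is required to beat the incumbent.

## Definition of a Cut

Fix integers $d,k\ge1$ and $\ell,p\ge0$. Let $R$ be a finite set of rows. Let $\Lambda$ be a linear functional, with $\Lambda(1)=1$, on the polynomial functions of degree at most $\max(d,2\ell+p)$ on $\{0,1\}^\nu$.

**Condition 1** For any $k$ or fewer rows of $R$, there is a probability distribution on the 0-1 points satisfying those rows whose expectation equals $\Lambda$ on all polynomials of degree at most $d$.

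**Condition 2** $\Lambda(q^2s_1\cdots s_j)\ge0$ for every polynomial $q$ of degree at most $\ell$ and all rows $s_1,\dots,s_j$ of $R$ with $0\le j\le p$.

**Definition 1** Let $Q(R)$ be the set of functionals satisfying both conditions. A row $s$ is a *cut* from $R$ if $\Lambda(s)\ge0$ for all $\Lambda\in Q(R)$.

Evaluation at a 0-1 solution of $R$ belongs to $Q(R)$, so cuts are valid. No charge is made for finding them. The definition contains the usual families.

- Every nonnegative combination of rows is a cut. Once the combination has been added, its Chvátal–Gomory rounding is a cut by Condition 1.
- A cut from a disjunction with $k$ polyhedral terms follows from $k$ such combinations, one per term, by Farkas' lemma. The case $k=2$ gives split and Gomory mixed-integer cuts.
- Condition 1 with $d=2$ gives the semidefinite cuts of Lovász and Schrijver [17], strengthened by all valid quadratic inequalities.
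- Condition 2 with $p=1$ is Lasserre's relaxation [16] of level $\ell$, which contains the Sherali–Adams relaxation [21]. Larger $p$ allows products of rows.

If $2\ell+p\le d$ and $p\le k$, Condition 1 implies Condition 2.

## The Algorithm

A *run* is a finite rooted tree. Each node holds the constraints (1) and a list of added rows, which is empty at the root. Let $R$ be the set of all rows at a node. One of three things happens there.

(a) The node has one child, which adds a cut from $R$.

(b) The node has two children, each adding one row. Every 0-1 point must satisfy at least one of these two rows.

(c) The node is a leaf, and $Q(R)$ is empty.

A child may drop any of its added rows. The number of *steps* is the number of nodes. The run *holds at most $S$ rows* if no list is longer than $S$. A pure cutting plane algorithm never uses (b). We place no restriction on the objective, the trial points, the coefficients or the dropping rule.

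Some algorithms, and the Lovász–Schrijver proof system, also store inequalities of degree at most $d$. Suppose these are used only in nonnegative combinations, and each is a nonnegative combination of degree-$d$ inequalities valid on the 0-1 solutions of $k$ linear rows. By Carathéodory's theorem, $(\nu+1)^d$ terms suffice for each, and we may hold their linear rows instead. Any linear inequality that results is a cut by Condition 1. This multiplies the row count by at most $k(\nu+1)^d$, which the exponent $c$ in Theorem 3 can absorb.

## The Example

Put $b=d+1$. Take integers $h,u,w$ and $K\ge10$ with

$$5b\le u<wb\le h/3,\qquad pu+3\ell<wb,\qquad ku\le h/2, \tag{2}$$

and set $m=h^K$.

We begin with an infeasible system over $\mathbb Z_h$. There are levels $0,\dots,h$, each with $h$ *sites* numbered by $\mathbb Z_h$. One site $o$ of level 0 is the *origin*. Each site $v$ has *shares* $z_{v,i}$ for $i\in\mathbb Z_w$, and its *value* is $\sum_i z_{v,i}$. Each site not in level $h$ also has a *link*. This consists of a variable $\pi_v$, naming a successor in the next level, and *carries* $r_{v,i}$ for $i\in\mathbb Z_w$. The relations are

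$$z_{o,0}=1,\qquad z_{o,i}=0\ \text{ for } i\ne0, \tag{3}$$

$$z_{v,i}=0\quad\text{for } v \text{ in level } h, \tag{4}$$

$$\pi_v=v'\ \Longrightarrow\ z_{v',i}-z_{v,i}=r_{v,i+1}-r_{v,i}. \tag{5}$$

There are at most $h^4$ relations, each on at most five variables. Given the shares, carries satisfying (5) for all $i$ exist exactly when $v$ and $v'$ have the same value. The value 1 would thus pass from the origin to level $h$, so the system is infeasible.

Write each of these variables as the sum of $b$ *cells* with entries in $\mathbb Z_h$. Let $E$ be the set of cells. Then $N=|E|\le3h^2wb\le h^3$.

The entry of a cell will be read from a string of length $m$. For $e\in E$, $j\in[m]=\{1,\dots,m\}$ and $\sigma\in\mathbb Z_h$, take 0-1 variables $\alpha_{e,j}$ and $\beta_{e,j,\sigma}$. The first says that the address of $e$ is $j$. The second says that the string of $e$ has $\sigma$ in place $j$. The program (IP) consists of the bounds,

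$$\sum_j\alpha_{e,j}\ge1,\qquad \sum_\sigma\beta_{e,j,\sigma}\ge1, \tag{6}$$

and the rows

$$\sum_{e\in D}\bigl(\alpha_{e,j_e}+\beta_{e,j_e,\tau_e}\bigr)\le2|D|-1. \tag{7}$$

Row (7) is included whenever $D$ is the set of cells of the variables in one relation, $\tau\in\mathbb Z_h^D$ violates that relation, and $(j_e)\in[m]^D$. There are at most $h^4(mh)^{5b}$ such rows, so IP has size at most

$$n=m^{6b}=h^{6Kb}. \tag{8}$$

The statement that one site has value zero takes at least $m^{wb}$ rows of the form (7). We shall see that this is essentially the number of rows an efficient algorithm must hold.

## Termination When All Rows Are Retained

Call an assignment $\tau$ to a set $D$ of cells *excluded* once (7) has been derived for $\tau$ and all addresses. If an assignment contains an excluded one, its own rows (7) follow from the bounds.

**Lemma 1** Let $D\subset D'$ be sets of cells with $|D'|\le(w+5)b$. With at most $(mh)^{(w+5)b}$ Chvátal–Gomory cuts, we can exclude every assignment to $D$ all of whose extensions to $D'$ contain excluded assignments.

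Proof: First let $D'=D\cup\{e\}$. Fix $\tau$ and the addresses, and let $G$ be the left side of (7). For all $j$ and $\sigma$ we have $G+\alpha_{e,j}+\beta_{e,j,\sigma}\le2|D|+1$. Sum over $\sigma$, use (6), divide by $h$ and round. This gives $G+\alpha_{e,j}\le2|D|$. Now sum over $j$, use (6), divide by $m$ and round. This gives $G\le2|D|-1$.

All assignments and addresses together take at most $(m+1)(mh)^{|D|}$ cuts. In general remove the cells of $D'\setminus D$ one at a time and add the geometric series. ∎

**Theorem 1** The linear relaxation of IP is made empty by at most $h^4(mh)^{(w+5)b}$ Chvátal–Gomory cuts, each violated by a vertex of the current relaxation.

Proof: We work from level $h$ to level 0. At each site we arrange that every assignment to its shares with nonzero value contains an excluded assignment. In level $h$ this holds by (4).

Let $v'$ lie in the level after $v$. For $0\le a\le w$ put

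$$\Phi_a=\sum_{0\le i<a}z_{v,i}+\sum_{a\le i<w}z_{v',i}+r_{v,a}-r_{v,0}.$$

Let $D_a$ consist of the cells of $\pi_v$ and of the variables displayed. We claim that every assignment to $D_a$ with $\pi_v=v'$ and $\Phi_a\ne0$ can be made to contain an excluded one. This holds for $a=0$, since $\Phi_0$ is the value of $v'$. Relation (5) with $i=a$ says that $\Phi_{a+1}=\Phi_a$. Hence Lemma 1, applied to $D_{a+1}\subset D_a\cup D_{a+1}$, gives the claim for $a+1$.

Now $\Phi_w$ is the value of $v$. After all $v'$ have been treated, one more use of Lemma 1 removes $\pi_v$ and $r_{v,0}$.

At the origin every assignment to the shares violates (3) or has nonzero value. A last use of Lemma 1 gives $0\le-1$. The lemma has been used at most $h^3w+h^2+1\le h^4$ times. Cuts that are already valid for the current relaxation can be skipped, and each of the others is violated by a vertex. ∎

## Partial Solutions

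**Definition 2** A *state* $\rho$ assigns all cells of the shares of some sites, including the origin, and all cells of the links of some of those sites. It must satisfy the following.

(a) The successor named by each assigned link is one of its sites.

(b) Every relation whose variables are all assigned holds.

(c) In the graph formed by the assigned links, every site outside the component of the origin has value 0.

We write $|\rho|$ for the number of its sites. An assignment $\tau$ to a set $J$ of cells is *compatible* with $\rho$ if some state, of any size, extends both.

The sites in the component of the origin have value 1, and their levels are less than $|\rho|$.

**Lemma 2** If $|\rho|\le h-2$, then for any cell there is a state that extends $\rho$, assigns that cell, and has at most two more sites.

Proof: Let the cell belong to $v$. If $v$ is not in $\rho$, add it with zero shares. If the cell lies in an unassigned link, take as successor a site $v'$ not yet in the state. Give $v'$ the shares $(\text{value of }v,0,\dots,0)$ and solve (5) for the carries. If the value is 1, then $v$ has level at most $h-3$, so (4) does not apply to $v'$. ∎

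The next lemma is the reason for using shares. Whatever is compatible on few cells can be accepted at little cost.

**Lemma 3** If $|J|<wb$ and an assignment $\tau$ to $J$ is compatible with $\rho$, then some state $\rho_1$ extends both and has $|\rho_1|\le|\rho|+2|J|$.

Proof: Let $\rho'$ be a state extending both. Retain the following part of it: all of $\rho$, the shares of each site with a cell in $J$, each link with a cell in $J$, and the shares of the successors named by those links. This adds at most $2|J|$ sites and satisfies (a) and (b).

Some components other than that of the origin may have value 1. Such a component has no site of $\rho$, because the sites of value 1 in $\rho$ are joined to the origin within $\rho$. It has no site in level $h$, by (4).

Since $|J|<wb$, there is an $i$ such that for no $v$ does $J$ contain all $b$ cells of $z_{v,i}$. At every site $v$ of such a component, subtract 1 from a cell of $z_{v,i}$ outside $J$. This preserves (5), changes neither $\rho$ nor $\tau$, and restores (c). ∎

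## Deciding a List of Rows

Take addresses $x\in[m]^E$ and strings $y=(y_e)$ with $y_e\in\mathbb Z_h^m$. They define a 0-1 point, with $\alpha_{e,j}=1$ exactly when $x_e=j$ and $\beta_{e,j,\sigma}=1$ exactly when $y_e(j)=\sigma$. This point satisfies (6). Its *reading* $\omega(x,y)$ is the assignment $e\mapsto y_e(x_e)$. On these points every row has the form

$$s(x,y)=A(x)+\sum_{e\in E}B_e(y_e). \tag{52}$$

A set $X\subset[m]^E$ is *$\mu$-spread outside $F$* if, for every $I\subset E\setminus F$, any given addresses on $I$ are shared by at most $\mu^{-|I|}|X|$ members of $X$.

We use the following operation twice. Given a nonempty $X$, choose a maximal $I\subset E\setminus F$ on which some addresses are shared by at least $\mu^{-|I|}|X|$ members, and keep those members. By maximality they are $\mu$-spread outside $F\cup I$. We call this *concentrating $X$ at rate $\mu$*.

Put

$$S=h^{(K-8)u},\qquad \lambda=m/h,\qquad t^*=\frac{h}{10K(u+3)}.$$

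**Definition 3** A *position of stage $t\le t^*$* consists of a *box* $X\times\prod_eY_e$, a set $F$ of cells, and a state $\rho$ that assigns $F$, with these properties.

(P1) All members of $X$ agree on $F$, every reading in the box agrees with $\rho$ on $F$, and $|\rho|\le1+2|F|$.

(P2) $X$ is $\lambda$-spread outside $F$.

(P3) $|X|\ge m^N\lambda^{-|F|}(4S)^{-t}$.

(P4) $|Y_e|\ge h^m\,m^{-(u+3)t}$ for every $e$.

The set of all points, with $F=\emptyset$ and a state containing only the origin, is a position of stage 0. Since $|X|\le m^{N-|F|}$, property (P3) gives $h^{|F|}\le(4S)^t\le h^{Kut}$. Thus in every position

$$|F|\le h/10,\qquad |\rho|\le h/4,\qquad |Y_e|\ge h^{m-h/10}. \tag{53}$$

**Definition 4** A row $s$ is *harmless* in a position if for each $x\in X$ there is a set $J$ of at most $u$ cells with this property: $s(x,y)\ge0$ for every $y\in\prod_eY_e$ whose reading on $J$ is compatible with $\rho$.

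A harmless row stays harmless when the box shrinks and the state is extended. The constraints of IP are harmless in every position. For (7) take $J=D$, which has at most $5b\le u$ cells.

**Lemma 4** Let $X$ be $h^7$-spread outside $F$, and let $|Y_e|\ge h^{m-h/10}$ for all $e$. Then at least half of the $x\in X$ satisfy

$$\bigl|\{y_e\in Y_e: y_e(x_e)=\sigma\}\bigr|\ge|Y_e|/(2m)\quad\text{for all } e\notin F,\ \sigma\in\mathbb Z_h. \tag{54}$$

Proof: Fix $e$, and suppose the inequality fails at $P$ addresses. At each of them choose a rare symbol and delete the strings that have it there. At least half of $Y_e$ remains, so $h^{-h/10}/2\le(1-1/h)^P$. Hence $P\le h^3$. The fraction of $x\in X$ that use such an address for some $e\notin F$ is at most $Nh^3/h^7\le1/2$. ∎

**Lemma 5** Take a position of stage $t\le t^*-1$ and a list of at most $S$ rows. There is a position of stage $t+1$, whose box is contained in the old box and whose state extends the old state, in which one of the following holds.

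(i) One row of the list is violated throughout the box.

(ii) All rows of the list are harmless.

Proof: Put $\theta=1/(2Smh)$. We first trim each $Y_e$. For each row (52) of the list and each pair $(j,\sigma)$, mark the strings $y_e\in Y_e$ with $y_e(j)=\sigma$ for which

$$\bigl|\{y'\in Y_e: y'(j)=\sigma,\ B_e(y')\le B_e(y_e)\}\bigr|<\theta|Y_e|.$$

Considering the marked string with the largest $B_e$ shows that fewer than $\theta|Y_e|$ strings are marked for each row and pair. The unmarked strings therefore form a set $Y'_e$ with $|Y'_e|\ge|Y_e|/2$.

Call $x\in X$ *bad* for a row if, for every $J$ with $|J|\le u$, there is a $y\in\prod_eY'_e$ such that $(x,y)$ violates the row and its reading on $J$ is compatible with $\rho$. There are two cases.

Suppose first that every row has fewer than $|X|/(2S)$ bad members. Let $X_1$ consist of the members bad for no row, and put $Y^1_e=Y'_e$, $F_1=F$ and $\rho_1=\rho$. Then (ii) holds. Also $|X_1|\ge|X|/2$, so $X_1$ is $\lambda/2$-spread, and hence $h^7$-spread, outside $F_1$.

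Suppose instead that some row (52) has at least $|X|/(2S)$ bad members. Concentrate them at rate $h^7$, obtaining $X_1$ and a set $J$ of newly fixed cells. By (P2),

$$h^{-7|J|}\,|X|/(2S)\le|X_1|\le\lambda^{-|J|}|X|.$$

Thus $h^{(K-8)|J|}\le2S$, and so $|J|\le u$. Choose $x^0\in X_1$ with $A(x^0)$ largest. As $x^0$ is bad, there is a $y^0\in\prod_eY'_e$ with $s(x^0,y^0)<0$ whose reading $\tau$ on $J$ is compatible with $\rho$.

Let $Y^1_e$ consist of the $y_e\in Y_e$ with $B_e(y_e)\le B_e(y^0_e)$ and, if $e\in J$, with $y_e(x^0_e)=\tau_e$. Since $y^0_e$ is unmarked, $|Y^1_e|\ge\theta|Y_e|$. By (52), the row is violated throughout $X_1\times\prod_eY^1_e$, so (i) holds. Put $F_1=F\cup J$ and take $\rho_1$ from Lemma 3.

In both cases (P1) holds, $X_1$ is $h^7$-spread outside $F_1$, and

$$|X_1|\ge\lambda^{-|F_1\setminus F|}\,|X|/(2S),\qquad |Y^1_e|\ge\theta|Y_e|.$$

It remains to restore (P2). Lemma 4 applies to these sets. Keep the members of $X_1$ that satisfy (54) and concentrate them at rate $\lambda$, fixing a further set $I$ of cells. Now (P2) and (P3) hold at stage $t+1$ for $F_1\cup I$, so $|F_1\cup I|\le h/10$.

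By Lemma 2 we can extend $\rho_1$ to assign $I$, adding at most $2|I|$ sites. For $e\in I$, keep the strings of $Y^1_e$ that show the assigned entry at the fixed address. This gives (P1). By (54), each $Y_e$ has shrunk in all by a factor of at most $2m/\theta=4Sm^2h\le m^{u+3}$, which gives (P4). ∎

## Construction of a Moment Functional

Fix a position. By (53), its state has $|\rho|\le h/4$. Following the links from any site in the component of the origin leads to the same site $v_0$, whose link is unassigned. Continue from $v_0$ through sites $v_1,\dots,v_H$ outside $\rho$, one in each later level, so that $v_H$ is in level $h$. Then $H\ge3h/4$.

We prescribe values for all variables outside $\rho$, except the shares of $v_1,\dots,v_{H-1}$ and the carries of $v_0,\dots,v_{H-1}$. Put $\pi_{v_a}=v_{a+1}$. Give zero shares to all other sites outside $\rho$, including $v_H$. Every site off the path with an unassigned link now has value 0. Let it point to a site that is outside $\rho$ and off the path, and solve (5) for its carries.

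For $0\le a<H$, let $C_a$ be the set of $\zeta\in\mathbb Z_h^E$ that extend $\rho$, give the variables these prescribed values, and satisfy (5) at every $v_g$ with $g\ne a$. This is a coset of a subgroup of $\mathbb Z_h^E$. In it $v_0,\dots,v_a$ have value 1 and the later sites of the path have value 0.

Say that $a$ *avoids* a set of cells if the set contains no cell of the link of $v_a$. Any set of at most $h/2$ cells is avoided by some $a$. Deleting the link of $v_a$ from a member of $C_a$ leaves a state that extends $\rho$. Hence

$$\zeta\in C_a \text{ and } a \text{ avoids } J\ \Longrightarrow\ \zeta|_J \text{ is compatible with }\rho. \tag{55}$$

**Lemma 6** The uniform distributions on $C_a$ and $C_{a'}$ have the same marginal on a set $I$ of cells if either $|I|\le d$, or $|I|<wb$ and both $a$ and $a'$ avoid $I$.

Proof: Given the values of all variables, the cells of each variable outside $\rho$ are uniform subject to their sum, independently for different variables. So the marginal on $I$ is determined by the joint distribution of the variables whose $b$ cells all lie in $I$. If $|I|\le d$ there are no such variables.

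In the second case there are fewer than $w$ of them. Choose $i$ so that none is a share with index $i$, and let $a<a'$. Under $C_a$ the share vectors of $v_1,\dots,v_{H-1}$ are independent and uniform subject to their values. Given the shares, the carry vectors are independent, and for $g\ne a$ that of $v_g$ is uniform over the solutions of (5).

Add 1 to $z_{v_g,i}$ for $a<g\le a'$. This turns the distribution of the shares under $C_a$ into that under $C_{a'}$. It leaves the left side of (5) unchanged except at $v_a$ and $v_{a'}$, whose carries do not meet $I$. So the joint distribution in question is the same under both. ∎

For a character $\chi$ of $\mathbb Z_h^E$ that depends on fewer than $wb$ cells, let $\tilde E\chi$ be its mean on $C_a$, for any $a$ that avoids those cells. This is well defined by Lemma 6. Extend $\tilde E$ linearly. If $f$ depends only on a set $I$ with $|I|<wb$, then $\tilde Ef$ is the mean of $f$ on $C_a$ for any $a$ that avoids $I$.

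**Lemma 7** Let $|J|+3\ell<wb$. Let $\varphi$ depend only on $J$ and be nonnegative on the assignments compatible with $\rho$. If $q$ is a sum of real functions of at most $\ell$ cells each, then $\tilde E(\varphi q^2)\ge0$.

Proof: Write $\varphi=\varphi^+-\varphi^-$, its positive and negative parts. If $f$ depends on at most $2\ell$ cells, choose $a$ avoiding these cells and $J$. By (55), $\varphi^-$ vanishes on $C_a$, so $\tilde E(\varphi^-f)=0$. Hence $\tilde E(\varphi^-q^2)=0$.

Expand $\sqrt{\varphi^+}\,q=\sum c_\chi\chi$ in characters that depend on at most $\ell$ cells outside $J$. Write $\chi\sim\psi$ if $\tilde E(\chi\bar\psi)\ne0$. Any three of these characters involve fewer than $wb$ cells, so their pairwise products can be evaluated on a single coset $C_a$.

A character has nonzero mean on a coset exactly when it is constant there. Thus $\sim$ is an equivalence relation, and within a class with representative $\chi_0$,

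$$\tilde E(\chi\bar\psi)=\tilde E(\chi\bar\chi_0)\,\overline{\tilde E(\psi\bar\chi_0)}.$$

It follows that $\tilde E(\varphi^+q^2)$ is the sum over the classes of $\bigl|\sum_\chi c_\chi\tilde E(\chi\bar\chi_0)\bigr|^2$. ∎

**Lemma 8** For each position there is a functional $\Lambda$ that belongs to $Q(R)$ for every finite set $R$ of harmless rows, and has $\Lambda(s)<0$ for every row $s$ violated throughout the box.

Proof: Fix $x\in X$ satisfying (54). For $e\notin F$ and each $\sigma$, choose $y^\sigma_e\in Y_e$ with $y_e^\sigma(x_e)=\sigma$. For $e\in F$, let all the $y^\sigma_e$ be one fixed string of $Y_e$. For $\zeta\in\mathbb Z_h^E$, let $\xi(\zeta)$ be the point with addresses $x$ and strings $y_e^{\zeta_e}$.

Because the box is a product, $\xi(\zeta)$ lies in it. Its reading is $\zeta$ outside $F$ and $\rho$ on $F$. Each coordinate of $\xi(\zeta)$ depends on at most one cell of $\zeta$. Since $\max(d,2\ell+p)<wb$, we may define

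$$\Lambda(f)=\tilde E\,f(\xi(\zeta)).$$

By Lemma 6, in degree at most $d$ this is the expectation of $f(\xi(\zeta))$ under the uniform distribution on any one $C_a$. In particular, $\Lambda(s)<0$ if $s$ is violated throughout the box.

Let $s$ be harmless, and let $J$ be its set for our $x$. Then

$$s(\xi(\zeta))\ge0\quad\text{whenever } \zeta|_J \text{ is compatible with } \rho. \tag{56}$$

For $k$ harmless rows the sets $J$ have at most $ku\le h/2$ cells in all, so some $a$ avoids them. By (55) and (56), the uniform distribution on $C_a$ yields only points that satisfy these rows. This proves Condition 1.

For Condition 2, note that $s(\xi(\zeta))$ is a sum of functions of single cells. Subtract from each term outside $J$ its minimum, to get

$$s(\xi(\zeta))=\varphi(\zeta|_J)+\sum_{e\notin J}\psi_e(\zeta_e),\qquad \psi_e\ge0. \tag{57}$$

Taking the minimizing entries outside $J$ in (56) shows that $\varphi$ is nonnegative on compatible assignments. By (57), a product of at most $p$ harmless rows is a sum of functions, each depending on at most $pu$ cells and nonnegative on the compatible assignments to those cells. Lemma 7 and (2) now give Condition 2. ∎

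## The Cost of Dropping Rows

**Theorem 2** Assume (2). Every run for IP that holds at most $h^{(K-8)u}$ rows has more than $2^{h/(40K(u+3))}$ steps.

Proof: Suppose a run has $L\le2^{t^*/4}$ nodes. We maintain a position and a connected set $U$ of nodes with two properties.

(a) All rows at the top node of $U$ are harmless.

(b) Every child of a node of $U$ that is not itself in $U$ holds a row violated throughout the box.

Begin with the position of stage 0 and the whole tree.

If $|U|\ge2$, descend from the top, always to a child with the most descendants in $U$. Stop when the current subtree contains at most $2|U|/3$ nodes of $U$. It then contains at least $\max(1,|U|/3-1/2)\ge|U|/5$ of them.

Apply Lemma 5 to the added rows at the node reached. In case (ii), replace $U$ by its part in this subtree. In case (i), delete that part from $U$. Properties (a) and (b) are preserved, and $|U|$ falls to at most $4/5$ of its size. After at most $4\log_2L\le t^*$ stages, $U$ is a single node.

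Let $R$ be its rows, all harmless, and take $\Lambda\in Q(R)$ from Lemma 8. The node is not a leaf, since $Q(R)$ is not empty. Each child holds a row $s$ violated throughout the box, and so $\Lambda(s)<0$. Such a row is not in $R$ and must be the row that the child added. It is not a cut from $R$, so the node branches. But then any point of the box violates both branching rows, a contradiction. ∎

**Theorem 3** Fix $d\ge1$, $c>0$ and $\varepsilon>0$. There are constants $\gamma>0$ and $C$ such that, for infinitely many $n$, there are an infeasible system (1) of size at most $n$ and a number $S$ with $n^c\le S\le n^C$ having these properties.

(a) If all rows are retained, at most $S^{1+\varepsilon}$ Chvátal–Gomory cuts make the linear relaxation empty.

(b) Every run that holds at most $S$ rows has more than $2^{n^\gamma}$ steps. The run may use Condition 1 with degree $d$ and $k=\lfloor n^\gamma\rfloor$, and hence Condition 2 with any $2\ell+p\le d$.

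Proof: Take $\ell=p=0$ and $w=\lfloor u/b\rfloor+1$, so that $u<wb\le u+b$. Choose $K\ge10$ with $K+1<(1+\varepsilon)(K-8)$. Then choose $u\ge5b$ so large that

$$4+(K+1)(u+6b)\le(1+\varepsilon)(K-8)u,\qquad (K-8)u\ge6Kbc.$$

Let $h$ tend to infinity, with $n$ given by (8) and $S=h^{(K-8)u}$. The second inequality gives $S\ge n^c$. The first, with Theorem 1, gives (a).

Put $\gamma=1/(12Kb)$, so that $n^\gamma=\sqrt h$. For large $h$, (2) holds with $k=\lfloor\sqrt h\rfloor\ge d$, and $h/(40K(u+3))\ge\sqrt h$. Theorem 2 gives (b). ∎

**Theorem 4** Fix $d\ge1$ and put $\gamma=1/(180(d+1))$. For infinitely many $n$ there is an infeasible system (1) of size at most $n$ for which every run with parameters $d$ and $k,\ell,p\le n^\gamma$ has more than $2^{n^\gamma}$ steps, however many rows it holds.

Proof: Take $K=10$, $u=\lfloor\sqrt h\rfloor$ and $w=\lfloor h/(3b)\rfloor$. Then $n^\gamma=h^{1/3}$, and (2) holds for large $h$. A run with at most $2^{h^{1/3}}$ steps holds at most $2^{h^{1/3}}\le h^{2u}$ rows. By Theorem 2 it has more than $2^{h/(400(u+3))}$ steps, which is a contradiction for large $h$. ∎

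These bounds concern 0-1 programs and do not affect the convergence theorems of [4, 18, 23]. They do not cover algorithms that introduce new variables other than the moments, or that branch on, round or multiply stored nonlinear inequalities.
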